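\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Err{\mathtt{Err}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cX{\mathcal{X}}
\def\hinf{h^{\mathtt{agg}}_\infty}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Is It Safe to Vote? The Size of Teachers in Agnostic Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
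In PATE, data are labeled by the majority vote of independently trained teachers. Liu, Zhu, Chaudhuri and Wang observed that in the agnostic setting this vote can be much worse than every teacher. Their example rests on one particular way of breaking ties, so we ask whether teachers can be trained so that voting never fails. They can, but they have to be large. For every class of VC-dimension $d$ we give a learner, using no shared randomness, such that the vote of any number of independent runs, up to exponentially many, has excess risk $\alpha$. For polynomially many teachers its outputs have VC-dimension $\tilde O(d/\alpha^2)$, and we prove that $\tilde\Omega(d/\alpha^2)$ is necessary even with unlimited data. Below this size, accurate teachers can be made to vote worse than a coin. We also show that all consistent proper learners vote equally badly in the worst case, and that Gaussian PATE with proper teachers and a proper student has approximation factor exactly $3$. The lower bounds come from a fixed-point argument that steers the mean prediction of an arbitrary learner.
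\end{abstract}

\section{Introduction}

A simple way to combine classifiers is to train them on disjoint samples and let them vote. Private Aggregation of Teacher Ensembles (PATE) \citep{papernot2017,papernot2018} is built on this operation. The vote of the ``teachers'' is released with noise on public points, and a ``student'' is fitted to the resulting labels. In the realizable setting voting is harmless, and three voters even give an optimal PAC learner \citep{adenali2024,rawal2026}.

The agnostic setting is different. \citet{liu2021} exhibit three hypotheses, each of error $1/2$, whose majority has error $3/4$. Empirical risk minimization (ERM) with uniformly random tie-breaking produces each of them equally often, so a large ensemble converges to the bad majority. This leads those authors to give up the best hypothesis as a benchmark. They compete instead with the infinite ensemble $\hinf$, assuming that the teachers agree by a margin on most points.

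That particular failure disappears if ties are broken in a fixed order. It therefore leaves open whether the fault lies with voting or with the teachers.

\begin{center}
\fbox{\parbox{0.9\linewidth}{\textbf{Question.} Is there a learning algorithm such that, on every distribution and for $K=1,3,5,\dots$, the majority of $K$ independent runs is nearly as accurate as the best hypothesis in the class? If so, how complex must its outputs be?}}
\end{center}

\begin{table}[t]
\centering
\caption{Worst-case error with independent, individually accurate teachers. $\Err^*$ is the best error in the class. Each lower bound in the last column holds for every training algorithm.}
\label{tab:summary}
\smallskip
\small
\begin{tabular}{lll}
\hline
Teachers & Earlier work & This paper\\
\hline
Unrestricted & at most $2\,\Err^*$ & $\Err^*+\alpha$, at VC-dimension $\tilde\Theta(d/\alpha^2)$\\
In any fixed VC-class & at most $2\,\Err^*$ & $3/4$ while $\Err^*\le1/2$, for stumps in $\mathbb{R}^3$\\
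Proper & one ERM rule fails & $\frac98\Err^*$ for $K=3$; $2\,\Err^*$ as $K\to\infty$\\
Proper, with proper student & $O(\Err^*)$ & exactly $3\,\Err^*$\\
\hline
\end{tabular}
\end{table}

\paragraph{Summary of results.} We prove the following (see Table~\ref{tab:summary}).
\begin{enumerate}
\item Every class of VC-dimension $d$ has an oracle-efficient learner whose vote has excess risk $\alpha$ for all odd $K\le K_0$. Each teacher uses $O(d\alpha^{-4}\log(K_0/\alpha))$ examples and lies in a class of VC-dimension $\tilde O(d/\alpha^2)$. On a finite domain $\cX$ one may replace $K_0$ by $|\cX|$, and the guarantee then covers all $K$ as well as $\hinf$ (Theorem~\ref{thm:upper}).
\item VC-dimension $\tilde\Omega(d/\alpha^2)$ is necessary once $K\ge\alpha^{-2}$, whatever the sample size (Theorem~\ref{thm:lower}). For decision stumps in $\mathbb{R}^3$, no fixed VC-class of teachers is enough (Theorem~\ref{thm:fixed}).
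\item For a given class and a given $K$, all consistent proper learners have the same limiting worst-case loss from voting (Theorem~\ref{thm:proper}). With a proper student, the approximation factor of Gaussian PATE is exactly $3$ (Theorem~\ref{thm:student}).
\item No accurate learner, of any size, satisfies a nontrivial high-margin condition on all distributions (Corollary~\ref{cor:margin}). The teachers of item 1 thus vote well even where they cannot be made to agree.
\end{enumerate}

\paragraph{Motivation and applicability.} We study identically trained, independent teachers and a plain majority, which is the setting in which $\hinf$ is defined. A shared random seed, or a uniformly random voting quota, would avoid our lower bounds (Section~\ref{sec:related}). Those bounds are minimax statements, in which the bad distribution depends on the learner and its sample size. Our upper and lower bounds match, up to logarithms, for the size of the teachers. They do not match for the number of examples.

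\section{Related Work}\label{sec:related}

\subsection{The Risk of a Majority Vote}
A majority errs at most twice as often as its average voter, and this is tight for suitably chosen voters \citep{germain2015}. \citet{theisen2023} show that voting does not hurt under a condition on the ensemble that they call competence. These results take the voters as given. We let the designer choose the learner first and the adversary choose the distribution afterwards. We know of no earlier construction, or lower bound on size, for independent voters in this order of play.

Bagging \citep{larsen2023} and the majority of three ERMs on disjoint samples \citep{adenali2024,rawal2026} are optimal in the realizable setting. \citet{hanneke2024} ask whether voting schemes of this kind remain optimal in the agnostic setting. Example~\ref{ex:ratio} shows that the majority of three independent runs is not even consistent, for any consistent proper base learner. Our results do not cover voters with overlapping samples.

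\subsection{Private Learning with Public Data}
\citet{bassily2018} gave the first learning bounds for PATE, with a constant approximation factor in the agnostic case. The version proved by \citet{liu2021} has factor $13$. Algorithms that do not take a majority achieve consistent agnostic learning with public data \citep{alon2019,block2024}. For private prediction one can average the teachers instead of taking their majority \citep{dwork2018}. Without noise this amounts to a uniformly random quota, which preserves the expected error of a single teacher.

\subsection{Replicability}
The closest techniques are those of \citet{hopkins2025}. They average many runs of a learner and round the average at a \emph{shared random} threshold, so that two executions agree at any given point with high probability. Voting is then harmless. Our learner also rounds an average, but each teacher picks its own threshold, and the analysis does not rely on agreement. They also prove that shared randomness is necessary for agreement, using the Poincar\'e--Miranda theorem; see \citet{chase2023} for an earlier use of that theorem in replicability. Lemma~\ref{lem:steer} belongs to this family of arguments, and Corollary~\ref{cor:margin} is a quantitative relative of their result.

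The approximation of an average by a random committee, with a margin to absorb the error, goes back to \citet{schapire1998}. The counting step in Lemma~\ref{lem:hidden} is the statistical-query argument of \citet{blum1994}. We apply it to periodic functions of subset sums, as do \citet{song2017}.

\section{Preliminaries}

\subsection{Symbols and Notations}
Labels lie in $\{\pm1\}$, and $\sign(0)=1$. The class $\cH\subseteq\{\pm1\}^\cX$ has VC-dimension $d\ge1$. We make the usual measurability assumptions; in particular, points are measurable and learners are jointly measurable. A distribution $\cD$ is given by its marginal $\mu$ and its regression function $w(x)=\E[y\mid x]$. Inner products and norms are taken with respect to $\mu$. For $f:\cX\to[-1,1]$ let
\[
\Err(f)=\frac{1-\ip{w}{f}}{2},\qquad \Err^*=\inf_{h\in\cH}\Err(h).
\]
Thus $\Err(f)$ is the expected error of any random classifier with pointwise mean $f$. We write $\conv(\cH)$ for the set of pointwise means of random elements of $\cH$. The letters $c,C$ denote positive universal constants, and $\tilde O,\tilde\Omega$ hide polylogarithmic factors in $1/\alpha$ and the number of teachers. Standard tools are stated in Appendix~\ref{app:tools}.

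\subsection{Teachers and Their Vote}
A \emph{teacher rule} $A$ maps a sample $S\sim\cD^n$ and its own random coins to a classifier. Here $n$ is the sample size of one teacher. The rule is \emph{proper} if its outputs lie in $\cH$. Its \emph{size} is the VC-dimension of the set of all its possible outputs. Its \emph{mean prediction} is $f(x)=\E[A(S)(x)]$, which depends on $\cD$.

For odd $K$, let $\phi_K(v)$ be the mean of the majority of $K$ independent signs of mean $v$, and put $\phi_\infty=\sign$. The vote of $K$ independent teachers has expected error
\[
\Err_K=\Err(\phi_K\circ f).
\]
The infinite ensemble and the expected margin of \citet{liu2021} are $\hinf=\phi_\infty\circ f$ and $\Delta_n=|f|/2$.

\begin{definition}[Accurate and safe rules]
A rule is \emph{$\alpha$-accurate} if $\Err_1\le\Err^*+\alpha$ for every $\cD$. It is \emph{$\alpha$-safe up to $K_0$} if $\Err_K\le\Err^*+\alpha$ for every $\cD$ and every odd $K\le K_0$. When $K_0=\infty$ we include $K=\infty$. A sequence of $\alpha$-accurate rules with $\alpha\to0$ is \emph{consistent}.
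\end{definition}

For $K=2j+1$, differentiating the binomial tail gives $\phi_K'(v)=K\binom{2j}{j}4^{-j}(1-v^2)^j$. Hence $\phi_K$ is odd, increasing, $K$-Lipschitz, and concave on $[0,1]$. These properties and Hoeffding's inequality give, respectively,
\begin{align}
\phi_K((1-\varepsilon)v)&\ge\phi_K(v)-\varepsilon &&(0\le\varepsilon\le1,\ |v|\le1),\label{eq:shrink}\\
|\phi_K(v)-\sign v|&\le2e^{-Kv^2/2}&&(0<|v|\le1).\label{eq:amplify}
\end{align}

\section{Main Results}
Section~\ref{sec:upper} constructs safe teachers, and Section~\ref{sec:lower} shows that their size is nearly optimal. Section~\ref{sec:proper} draws the consequences for PATE.

\subsection{Safe Teachers for Every VC-Class}\label{sec:upper}

\begin{algorithm}[h]
\caption{Training one teacher}\label{alg:teacher}
\textbf{Input:} Integers $M,s$, a width $\gamma\in(0,1]$, and $n=2Ms+1$ examples.
\begin{algorithmic}[1]
\STATE Split the data into $M$ blocks of size $s$, a validation set of size $Ms$, and one example $(x_0,y_0)$.
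\STATE Run ERM over $\cH$ on each block to get $h_1,\dots,h_M$. Let $\hat g=\frac1M\sum_ih_i$.
\STATE Pick $\hat\theta\in[-1,1]$ minimizing the number of validation examples with $y(\hat g(x)-\theta)\le2\gamma$.
\STATE Let $\hat h=\sign(\hat g-\hat\theta)$.
\STATE With probability $\gamma$, overwrite the single value $\hat h(x_0)$ by $y_0$.
\end{algorithmic}
\textbf{Output:} $\hat h$.
\end{algorithm}

\begin{theorem}[Safe teachers]\label{thm:upper}
For every distribution and every $K\in\{1,3,5,\dots,\infty\}$, Algorithm~\ref{alg:teacher} satisfies
\begin{equation}\label{eq:upper}
\Err_K\le\Err^*+C\sqrt{d/s}+9\gamma+16\min\{K,|\cX|\}\,\gamma^{-2}e^{-M\gamma^2/2}.
\end{equation}
In particular, let $0<\alpha\le1/2$ and $Q=\min\{K_0,|\cX|\}<\infty$. For suitable parameters the algorithm is $\alpha$-safe up to $K_0$, with
\[
M=O\Big(\frac{\log(Q/\alpha)}{\alpha^2}\Big),\qquad
n=O\Big(\frac{d\log(Q/\alpha)}{\alpha^4}\Big),\qquad
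\text{size }O(dM\log M).
\]
\end{theorem}

The proof has two ideas. First, all teachers approximate level sets of one function $g=\E h_1$. Level sets are nested, so their majority is the level set at the median threshold. The teachers may choose very different thresholds, but the median is the choice of one of them, and that teacher has validated it. Second, exponentially rare events can decide an exponentially large election. Step~5 adds a small bias towards the Bayes label, which outweighs those events on a finite domain.

Fix $\cD$ and put
\[
\beta=e^{-M\gamma^2/2},\qquad L_\rho(\theta)=\P_{(x,y)\sim\cD}[y(g(x)-\theta)\le\rho].
\]
Call $\theta\in[-1,1]$ \emph{good} if $L_\gamma(\theta)\le\Err(g)+8\gamma$. By Hoeffding's inequality,
\begin{equation}\label{eq:score}
\P[\,|\hat g(x)-g(x)|>\gamma\,]\le2\beta\qquad\text{for every }x.
\end{equation}

\begin{lemma}[Validated thresholds are good]\label{lem:good}
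A good threshold exists, and $\hat\theta$ is good with probability at least $1-6\beta/\gamma$.
\end{lemma}
\begin{proof}
For fixed $(x,y)$ and $\theta$ uniform on $[-1,1]$, the event $y(g(x)-\theta)\le3\gamma$ has probability at most $(1-yg(x)+3\gamma)/2$. So some $\theta^*$ has $L_{3\gamma}(\theta^*)\le\Err(g)+3\gamma/2$, and this $\theta^*$ is good.

Let $\tilde L(\theta)=\P_{\cD}[y(\hat g(x)-\theta)\le2\gamma]$. By \eqref{eq:score} and Markov's inequality, $\mu(|\hat g-g|>\gamma)\le\gamma$ except with probability $2\beta/\gamma$. In that case $L_\gamma-\gamma\le\tilde L\le L_{3\gamma}+\gamma$.

Now condition on $\hat g$. For each label $b$, apply Lemma~\ref{lem:prob}(a) to the variable that equals $b\hat g(x)$ if $y=b$ and equals $4$ otherwise. Except with probability $4e^{-2Ms\gamma^2}\le4\beta$, the validation frequency is within $2\gamma$ of $\tilde L(\theta)$ for all $\theta\in[-1,1]$. When both events hold,
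\[
L_\gamma(\hat\theta)\le\tilde L(\hat\theta)+\gamma\le\tilde L(\theta^*)+5\gamma\le L_{3\gamma}(\theta^*)+6\gamma\le\Err(g)+8\gamma.\qedhere
\]
\end{proof}

Let $\theta'$ equal $\hat\theta$ when $\hat\theta$ is good, and $\theta^*$ otherwise. Define
\[
G(x,y)=2\,\P[y(g(x)-\theta')>\gamma]-1,\qquad b(x)=\sign w(x),\qquad G^*(x)=G(x,b(x)).
\]

\begin{lemma}[The median threshold]\label{lem:median}
For every odd $K$, $\ \ip{|w|}{\phi_K\circ G^*}\ge1-2\Err(g)-16\gamma$.
\end{lemma}
\begin{proof}
Draw $K$ independent copies of $\theta'$, and let $\theta_{\rm med}$ be their median. It is one of the copies, so it is good. For fixed $(x,y)$, the set $\{\theta:y(g(x)-\theta)>\gamma\}$ is a half-line. It contains most of the copies exactly when it contains $\theta_{\rm med}$. Therefore
\[
\E_\cD\,\phi_K(G(x,y))=1-2\,\E L_\gamma(\theta_{\rm med})\ge1-2\Err(g)-16\gamma.
\]
The half-lines for the two labels are disjoint, so $G(x,-b(x))\le-G^*(x)$. Given $x$, the label equals $b(x)$ with probability $(1+|w(x)|)/2$. Since $\phi_K$ is odd and increasing, $\E[\phi_K(G(x,y))\mid x]\le|w(x)|\,\phi_K(G^*(x))$.
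\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $f_0$ be the mean prediction before Step~5, and let $\zeta=16\beta/\gamma$. The classifier of Step~4 predicts $y$ at $x$ whenever $y(g(x)-\theta')>\gamma$, $\hat\theta=\theta'$ and $|\hat g(x)-g(x)|\le\gamma$. So Lemma~\ref{lem:good} and \eqref{eq:score} give $yf_0(x)\ge G(x,y)-\zeta$ for all $(x,y)$.

Put $\varepsilon_x=\gamma\mu(\{x\})\le\gamma$. After Step~5 we have $f(x)=(1-\varepsilon_x)f_0(x)+\varepsilon_xw(x)$. Hence
\begin{equation}\label{eq:bias}
b(x)f(x)\ge(1-\varepsilon_x)G^*(x)-\zeta+\varepsilon_x|w(x)|.
\end{equation}

\emph{The bound in terms of $K$.} Let $K$ be finite. By \eqref{eq:bias}, the Lipschitz property and \eqref{eq:shrink}, we have $b\,\phi_K(f)\ge\phi_K(G^*)-\gamma-K\zeta$ at every point. Multiply by $|w|$, integrate and apply Lemma~\ref{lem:median}. This gives
\[
\Err_K\le\Err(g)+9\gamma+K\zeta/2.
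\]

\emph{The bound in terms of $|\cX|$.} Let $\cX$ be finite, and let $B=\{x:\varepsilon_x|w(x)|\le\zeta\}$. Then $\int_B|w|\,d\mu\le|\cX|\zeta/\gamma$. Outside $B$, \eqref{eq:bias} gives the strict inequality $bf>(1-\varepsilon_x)G^*$. For finite $K$ this implies $b\,\phi_K(f)\ge\phi_K(G^*)-\gamma$. On $B$ we use the trivial bound $b\,\phi_K(f)\ge\phi_K(G^*)-2$. Lemma~\ref{lem:median} now yields
\[
\Err_K\le\Err(g)+9\gamma+|\cX|\zeta/\gamma.
\]
For $K=\infty$, observe that $b\,\phi_\infty(f)\ge\lim_{K\to\infty}\phi_K(G^*)$ outside $B$. Indeed, the left side is $1$ if $G^*\ge0$, and the right side is $-1$ if $G^*<0$. Passing to the limit in Lemma~\ref{lem:median} gives the same bound.

Since $\Err(g)\le\Err^*+C\sqrt{d/s}$ by Lemma~\ref{lem:vc}(a), we obtain \eqref{eq:upper}. For the second claim take $\gamma=\alpha/11$, $s=\lceil C^2d/\gamma^2\rceil$ and $M=\lceil2\gamma^{-2}\log(16Q/\gamma^3)\rceil$. By Sauer's lemma, the outputs induce at most $(et/d)^{dM}(M+1)(t+1)$ labelings of $t\ge d$ points. Their VC-dimension is therefore $O(dM\log M)$.
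\end{proof}

\begin{remark}[Step 5 is needed for $\hinf$]
Let $\cH=\{(-,-),(-,+),(+,+)\}$ on two equally likely points. Without Step~5, Algorithm~\ref{alg:teacher} is proper for this class. Consider any proper $\alpha$-accurate rule with $\alpha<1/4$. It must output $(-,+)$ with positive probability on some sample, so $f(1)<f(2)$ whenever $|w|<1$ at both points. Take $w=(t+\frac12,t-\frac12)$. Accuracy makes $f(1)+f(2)$ negative at $t=-\frac12$ and positive at $t=\frac12$. At a zero in between, $\hinf=(-,+)$ has error $3/4$, while $\Err^*\le1/2$.
\end{remark}

\subsection{Safe Teachers Must Be Large}\label{sec:lower}

Each teacher in Algorithm~\ref{alg:teacher} is itself a committee of about $\alpha^{-2}$ hypotheses. This cannot be avoided, whether one measures the VC-dimension of the outputs or counts the hypotheses that they combine.

\begin{theorem}[Lower bound on size]\label{thm:lower}
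Let $\cH=\{x\mapsto\pm x_i:i\le N\}$ on $\{\pm1\}^N$, so that $d=\Theta(\log N)$. Let $0<\alpha\le c$ and $N\ge\alpha^{-4}$. Let $A$ be an $\alpha$-accurate rule, with any sample size, such that either
\begin{enumerate}
\item[(a)] its size is at most $c\,d\,\alpha^{-2}\log^{-4}(1/\alpha)$, or
\item[(b)] each of its outputs is a function of at most $c\,\alpha^{-2}\log^{-3}(1/\alpha)$ members of $\cH$.
\end{enumerate}
Then there is a distribution with uniform marginal on which, for all odd $K\ge\alpha^{-2}$ and for $K=\infty$,
\[
\Err^*\le\frac12\qquad\text{and}\qquad\Err_K\ge\frac12+\frac{1}{64\sqrt{\log(1/\alpha)}}.
\]
\end{theorem}

\begin{remark}[Tightness]
Suppose that $2\alpha^{-2}\le K_0\le\mathrm{poly}(1/\alpha)$ and $d\ge C\log(1/\alpha)$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the least size of an $\alpha$-safe rule, in the worst case over classes, is $\tilde\Theta(d/\alpha^2)$. Below the size in (a), the excess risk of the vote is inverse logarithmic in $1/\alpha$.
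\end{remark}

The class in Theorem~\ref{thm:lower} grows as $\alpha\to0$. Teachers of unbounded size are needed for a single small class too.

\begin{theorem}[No fixed VC-class suffices]\label{thm:fixed}
Let $\cX=[0,1]^3$, and let $\cH$ contain the stumps $\pm\sign(x_i-\theta)$. For all $D\ge1$ and $\varepsilon\in(0,1)$ there are $\alpha>0$ and $K_1$ with the following property. Every $\alpha$-accurate rule of size at most $D$ has a distribution with uniform marginal on which $\Err^*\le1/2$ and $\Err_K\ge3/4-\varepsilon$, for all odd $K\ge K_1$ and for $K=\infty$.
\end{theorem}

We prove Theorem~\ref{thm:lower} here and Theorem~\ref{thm:fixed} in Appendix~\ref{app:proofs}. In both proofs the labels have two components. A small one forces the mean prediction towards a chosen $g\in\conv(\cH)$. A large one penalizes $\sign g$ but is almost uncorrelated with everything a teacher can output, so no teacher can profit from it.

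\begin{lemma}[Steering]\label{lem:steer}
Let $A$ be $\alpha$-accurate. Fix a marginal $\mu$, a target $g\in\conv(\cH)$, numbers $\lambda\in(0,1]$ and $\eta>0$, and a function $w_0$ with $|w_0|\le1-\lambda$. There is a regression function $w$ with $|w-w_0|\le\lambda$ under which the mean prediction $f$ satisfies
\[
\|f-g\|_1\le\frac{2\alpha+\ip{w_0}{f-g}}{\lambda}+\eta.
\]
\end{lemma}
\begin{proof}
Let $W=\{w\in L_2(\mu):|w|\le1\}$. Write $f_w$ for the mean prediction under $(\mu,w)$, and $\bar A$ for the output averaged over the rule's coins. Then
\[
f_w(x)=\sum_{y_1,\dots,y_n}\int\bar A\big((x_i,y_i)_{i\le n}\big)(x)\prod_{i=1}^n\frac{1+y_iw(x_i)}{2}\,d\mu^n.
\]
Suppose that $w_j\to w$ weakly in $W$. The products in the integrand are uniformly bounded and converge against product test functions, so they converge weakly in $L_2(\mu^n)$. Thus $f_{w_j}\to f_w$ pointwise, and hence in $L_2(\mu)$.

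Let $\clip$ denote truncation to $[-1,1]$, and define $T:W\to W$ by
\[
T(w)=w_0+\lambda\clip\big((g-f_w)/\eta\big).
\]
This map sends weakly convergent sequences to norm convergent ones. As $W$ is weakly sequentially compact, $T$ is norm continuous and has compact image. By Schauder's theorem it has a fixed point $w$. Put $f=f_w$.

Accuracy gives $\Err(f)\le\Err(g)+\alpha$, that is, $\ip{w}{g-f}\le2\alpha$. Since $v\clip(v/\eta)\ge|v|-\eta$ for all real $v$, we also have $\ip{w}{g-f}\ge\ip{w_0}{g-f}+\lambda(\|f-g\|_1-\eta)$. Combining the two inequalities proves the lemma.
\end{proof}

Now take the setting of Theorem~\ref{thm:lower}, with $\mu$ uniform. Let $r$ be the largest odd integer not exceeding $c_0\alpha^{-2}\log^{-3}(1/\alpha)$, and let $\omega=\sqrt{8\log r}\le4\sqrt{\log(1/\alpha)}$. We fix the constant $c_0\le1$ so small that
\begin{equation}\label{eq:r}
\alpha\sqrt r\,\omega^3\le10^{-7}.
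\end{equation}
The constant $c$ is chosen afterwards, so we may assume that $r$ is large. Note that $N\ge r^2$. For a set $R$ of $r$ coordinates, put
\[
\Sigma_R=\sum_{i\in R}x_i,\qquad\vartheta=\omega/\sqrt r,\qquad u_R=\sin(\vartheta\Sigma_R).
\]
We will use $0\le\cos\vartheta\le e^{-\vartheta^2/2}$. If a classifier $h$ depends on at most $r/2$ coordinates, integrating out the others gives
\begin{equation}\label{eq:junta}
|\ip{h}{u_R}|\le|\E\,h\,e^{\mathrm{i}\vartheta\Sigma_R}|\le(\cos\vartheta)^{r/2}\le r^{-2}.
\end{equation}

\begin{lemma}[A pattern that the teachers cannot express]\label{lem:hidden}
There is a set $R$ such that $|\ip{h}{u_R}|\le2/r$ for every possible output $h$ of $A$.
\end{lemma}
\begin{proof}
In case (b) any $R$ works, by \eqref{eq:junta}. Consider case (a). Take $r$ disjoint groups of $q=\lfloor N/r\rfloor$ coordinates, and identify a word in $\{1,\dots,q\}^r$ with the set that picks the indicated coordinate from each group. A Hamming ball of radius $r/2$ has at most $2^rq^{r/2}$ words. A greedy choice therefore gives a family of at least $(q/4)^{r/2}\ge N^{r/6}$ sets with pairwise symmetric differences of size at least $r$.

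For distinct $R,R'$ in this family,
\[
2\ip{u_R}{u_{R'}}=\E\cos\big(\vartheta(\Sigma_R-\Sigma_{R'})\big)-\E\cos\big(\vartheta(\Sigma_R+\Sigma_{R'})\big).
\]
Each expectation is a product of cosines, at least $r$ of which equal $\cos\vartheta$. Hence $|\ip{u_R}{u_{R'}}|\le r^{-4}$.

Suppose that a classifier $h$ has $|\ip{h}{u_R}|\ge1/r$ for $t$ sets in the family. Sum these $u_R$ with the signs of their correlations and apply Cauchy--Schwarz. This gives $(t/r)^2\le t+t^2r^{-4}$, so $t\le2r^2$.

Let $D$ be the size of $A$. By Lemma~\ref{lem:vc}(b), its outputs have an $L_1$ cover of radius $1/r$ with at most $(Cr)^D$ elements. These elements exclude at most $2r^2(Cr)^D$ sets. Since $d\le1+\log_2N$, this is less than $N^{r/6}$ when $c$ is small enough compared with $c_0$. Any remaining set has the required property.
\end{proof}

\begin{lemma}[The pattern correlates with the majority]\label{lem:sine}
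For large $r$, $\ip{u_R}{\sign\Sigma_R}\ge1/(2\omega)$.
\end{lemma}
\begin{proof}
The inner product equals $\E\sin(\omega|\Sigma_R|/\sqrt r)$. Let $Z$ be standard normal with density $\varphi$. By Lemma~\ref{lem:prob}(b), replacing $\Sigma_R/\sqrt r$ by $Z$ changes the expectation by $O(\omega/\sqrt r)=o(1/\omega)$. Integration by parts and the Riemann--Lebesgue lemma give
\[
\E\sin(\omega|Z|)=\frac{2\varphi(0)}{\omega}+\frac2\omega\int_0^\infty\cos(\omega z)\varphi'(z)\,dz=\frac{\sqrt{2/\pi}+o(1)}{\omega}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The class is closed under negation, so $\Err^*\le1/2$ on every distribution. Take $R$ from Lemma~\ref{lem:hidden}, and apply Lemma~\ref{lem:steer} with
\[
g=\Sigma_R/r,\qquad w_0=-u_R/2,\qquad\lambda=1/(16\omega),\qquad\eta=1/r.
\]
The function $f$ is an average of outputs, so $|\ip{u_R}{f}|\le2/r$. Also $|\ip{u_R}{g}|\le r^{-2}$ by \eqref{eq:junta}. Therefore
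\[
\|f-g\|_1\le16\omega(2\alpha+3/r).
\]

Let $t=1/(100\omega\sqrt r)$ and $B=\{|g|\le t\}\cup\{|f-g|>t/2\}$. The sum $\Sigma_R$ takes only odd values, each with probability at most $1/\sqrt r$. By this fact, Markov's inequality and \eqref{eq:r},
\[
\mu(B)\le\frac{rt+1}{\sqrt r}+3200\,\omega^2\sqrt r\,(2\alpha+3/r)\le\frac1{50\omega}
\]
for large $r$. Outside $B$, the function $f$ has the sign of $g$, and $|f|\ge t/2$. For $K\ge\alpha^{-2}$, \eqref{eq:r} gives $Kt^2/8\ge\omega^4$. So \eqref{eq:amplify} yields $|\phi_K(f)-\sign g|\le1/(25\omega)$ outside $B$, and the same holds for $K=\infty$. It follows that $\|\phi_K\circ f-\sign g\|_1\le2/(25\omega)$. By Lemma~\ref{lem:sine},
\[
\ip{w}{\phi_K\circ f}\le-\tfrac12\ip{u_R}{\phi_K\circ f}+\lambda\le-\frac1{4\omega}+\frac1{25\omega}+\frac1{16\omega}\le-\frac1{8\omega}.
\]
Thus $\Err_K\ge1/2+1/(16\omega)$, which proves the theorem.
\end{proof}

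\subsection{Consequences for PATE}\label{sec:proper}

The analyses of \citet{bassily2018} and \citet{liu2021} use teachers from $\cH$. For such teachers the training algorithm turns out to be irrelevant in the worst case. Define
\[
\Gamma_K(\alpha)=\sup\big\{\Err(\phi_K\circ g)-\Err^*\ :\ \cD,\ g\in\conv(\cH),\ \Err(g)\le\Err^*+\alpha\big\}.
\]
This is the loss from voting when an adversary who knows $\cD$ picks the law of the teachers, subject only to their accuracy. The proofs of the next two theorems are in Appendix~\ref{app:proofs}.

\begin{theorem}[All proper rules vote alike]\label{thm:proper}
For every class, every odd $K$ and every proper $\alpha$-accurate rule with $0<\alpha\le1/2$,
\[
\Gamma_K(\alpha)-3(K+1)\sqrt\alpha\ \le\ \sup_\cD\,(\Err_K-\Err^*)\ \le\ \Gamma_K(\alpha).
\]
More precisely, suppose that $g\in\conv(\cH)$ has excess risk at most $\alpha$ under a distribution $(\mu,v)$. Then there is a $w$ with $|w-v|\le2\sqrt{2\alpha}$ such that $\|f-g\|_1\le3\sqrt{2\alpha}$ under $(\mu,w)$.
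\end{theorem}

In particular, changing the tie-breaking in the example of \citet{liu2021} only moves the bad distribution slightly.

\begin{example}[Sharp ratios]\label{ex:ratio}
Let $\kappa_K=\sup_{0<p\le1}\P[\mathrm{Bin}(K,p)>K/2]/p$. Conditioning on $(x,y)$ shows that $\Err_K\le\kappa_K\Err_1$ for every rule. Conversely, let $p$ be rational, and let $\cH$ consist of the labelings of a finite set in which a fraction exactly $p$ of the labels is negative. Take $\mu$ uniform, $v\equiv1$ and $g\equiv1-2p$. By Theorem~\ref{thm:proper}, every consistent sequence of proper rules has distributions with $\Err^*\to p$ and $\Err_K\to\P[\mathrm{Bin}(K,p)>K/2]$. So no choice of proper teachers improves on $\kappa_K$. We have $\kappa_K\to2$, and $\kappa_3=9/8$ is attained at $p=3/4$ by a class of VC-dimension one on four points.
\end{example}

A bad vote does not by itself imply a bad student. In the example of \citet{liu2021} all hypotheses have the same error, so every student in $\cH$ is optimal. We therefore consider the whole of Gaussian PATE. It draws $m$ public points from $\mu$, labels each by $\sign(\sum_{k\le K}\hat h_k(x)+\sigma Z)$ with a fresh standard normal $Z$, and returns an ERM $\hat h^S\in\cH$ for these labels. For $\epsilon\le1$, $(\epsilon,\delta)$-privacy holds with $\sigma$ of order $\sqrt{m\log(1/\delta)}/\epsilon$, and \citet{liu2021} take $K\gg\sigma$.

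\begin{theorem}[The factor of PATE is three]\label{thm:student}
With proper $\alpha$-accurate teachers,
\[
\E\,\Err(\hat h^S)\le3\,\Err^*+3\alpha+2\sigma/K+C\sqrt{d/m}.
\]
Conversely, for every $j\ge2$ there is a class on $3j$ points with the following property. Every consistent sequence of proper rules has distributions on which $\Err^*\to\frac{j+1}{3j}$, while $\E\,\Err(\hat h^S)\to1$ whenever $K,m\to\infty$ and $\sigma/K\to0$.
\end{theorem}

Finally, \citet{liu2021} compare the student with $\hinf$ under the $(\nu,\xi)$-approximate high-margin condition $\mu(\Delta_n\le\xi)\le\nu$.\footnote{This is the form used in their discussion and proofs. Their displayed definition has the inner inequality reversed.} They suggest that teachers become more confident as their samples grow. Theorem~\ref{thm:upper} makes $\hinf$ a nearly optimal benchmark on finite domains, but no rule can secure the margin condition uniformly.

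\begin{corollary}[Accuracy limits confidence]\label{cor:margin}
Let $h,h'\in\cH$, and let $\mu$ be any marginal supported on $\{h\ne h'\}$. Every $\alpha$-accurate rule with $\alpha>0$, proper or not, has a distribution with marginal $\mu$ on which $\E\Delta_n(x)\le2\alpha$. On that distribution the high-margin condition requires $\nu\ge1-2\alpha/\xi$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:steer} with $w_0=0$, $\lambda=1$, $\eta=2\alpha$ and $g=(h+h')/2$, which vanishes $\mu$-almost everywhere. This gives $\|f\|_1\le4\alpha$. The second claim follows from Markov's inequality.
\end{proof}

\section{Conclusion}
Independent teachers can be trained so that their majority is nearly optimal on every distribution. For polynomially large ensembles of at least $\alpha^{-2}$ teachers, the price is a factor $\tilde\Theta(\alpha^{-2})$ in their VC-dimension, and more data cannot reduce it. Proper teachers lose a constant factor however they are trained.

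Three questions remain open. The sample complexity of a safe teacher lies between the usual agnostic bound $\Omega(d/\alpha^2)$ and our $\tilde O(d/\alpha^4)$. We have not determined the size needed for a constant number of teachers. On infinite domains, we do not know whether every VC-class has a rule that is safe for all $K$ at once.

\begin{thebibliography}{99}
\small
\bibitem[Aden-Ali et~al.(2024)]{adenali2024} I.~Aden-Ali, M.~M. H{\o}gsgaard, K.~G. Larsen, and N.~Zhivotovskiy. Majority-of-three: The simplest optimal learner? In \emph{COLT}, 2024.
\bibitem[Alon et~al.(2019)]{alon2019} N.~Alon, R.~Bassily, and S.~Moran. Limits of private learning with access to public data. In \emph{NeurIPS}, 2019.
\bibitem[Bassily et~al.(2018)]{bassily2018} R.~Bassily, O.~Thakkar, and A.~Thakurta. Model-agnostic private learning. In \emph{NeurIPS}, 2018.
\bibitem[Block et~al.(2024)]{block2024} A.~Block, M.~Bun, R.~Desai, A.~Shetty, and S.~Wu. Oracle-efficient differentially private learning with public data. arXiv:2402.09483, 2024.
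\bibitem[Blum et~al.(1994)]{blum1994} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.
\bibitem[Boucheron et~al.(2005)]{boucheron2005} S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: A survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.
\bibitem[Chase et~al.(2023)]{chase2023} Z.~Chase, S.~Moran, and A.~Yehudayoff. Stability and replicability in learning. In \emph{FOCS}, 2023.
\bibitem[Chen et~al.(2011)]{chen2011} L.~H.~Y. Chen, L.~Goldstein, and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.
\bibitem[Dwork and Feldman(2018)]{dwork2018} C.~Dwork and V.~Feldman. Privacy-preserving prediction. In \emph{COLT}, 2018.
\bibitem[Germain et~al.(2015)]{germain2015} P.~Germain, A.~Lacasse, F.~Laviolette, M.~Marchand, and J.-F. Roy. Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm. \emph{JMLR}, 16:787--860, 2015.
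\bibitem[Hanneke et~al.(2024)]{hanneke2024} S.~Hanneke, K.~G. Larsen, and N.~Zhivotovskiy. Revisiting agnostic PAC learning. In \emph{FOCS}, 2024.
\bibitem[Haussler(1995)]{haussler1995} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69:217--232, 1995.
\bibitem[Hopkins et~al.(2025)]{hopkins2025} M.~Hopkins, R.~Impagliazzo, and C.~Ye. Approximate replicability in learning. arXiv:2510.20200, 2025.
\bibitem[Larsen(2023)]{larsen2023} K.~G. Larsen. Bagging is an optimal PAC learner. In \emph{COLT}, 2023.
\bibitem[Liu et~al.(2021)]{liu2021} C.~Liu, Y.~Zhu, K.~Chaudhuri, and Y.-X. Wang. Revisiting model-agnostic private learning: Faster rates and active learning. \emph{JMLR}, 22, 2021. arXiv:2011.03186.
\bibitem[Massart(1990)]{massart1990} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18:1269--1283, 1990.
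\bibitem[O'Donnell(2014)]{odonnell2014} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Papernot et~al.(2017)]{papernot2017} N.~Papernot, M.~Abadi, \'U.~Erlingsson, I.~Goodfellow, and K.~Talwar. Semi-supervised knowledge transfer for deep learning from private training data. In \emph{ICLR}, 2017.
\bibitem[Papernot et~al.(2018)]{papernot2018} N.~Papernot, S.~Song, I.~Mironov, A.~Raghunathan, K.~Talwar, and \'U.~Erlingsson. Scalable private learning with PATE. In \emph{ICLR}, 2018.
\bibitem[Rawal and Zhivotovskiy(2026)]{rawal2026} D.~Rawal and N.~Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.
\bibitem[Schapire et~al.(1998)]{schapire1998} R.~E. Schapire, Y.~Freund, P.~Bartlett, and W.~S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. \emph{Annals of Statistics}, 26:1651--1686, 1998.
\bibitem[Song et~al.(2017)]{song2017} L.~Song, S.~Vempala, J.~Wilmes, and B.~Xie. On the complexity of learning neural networks. In \emph{NeurIPS}, 2017.
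\bibitem[Theisen et~al.(2023)]{theisen2023} R.~Theisen, H.~Kim, Y.~Yang, L.~Hodgkinson, and M.~W. Mahoney. When are ensembles really effective? arXiv:2305.12313, 2023.
\end{thebibliography}

\appendix

\section{Deferred Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
A rule that is accurate for $\cH$ is accurate for the stumps, so we may assume that $\cH$ is the class of stumps. It contains both constants and is closed under negation. In particular $\Err^*\le1/2$.

\textbf{Step 1: A pattern that the teachers cannot express.} Divide $[0,1]$ into $r\ge2$ equal intervals. Let $a_1,a_2,a_3$ be step functions whose values on these intervals are independent uniform signs. Regard $a_i$ as a function of $x_i$, and put $u=a_1a_2a_3$.

For a fixed classifier $h$, the quantity $\ip{u}{h}$ is a multilinear polynomial of degree three in the signs. It has $r^3$ coefficients, each at most $r^{-3}$ in absolute value. By Lemma~\ref{lem:prob}(c), its $L_p$ norm is at most $(p/r)^{3/2}$ for $p\ge2$.

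Let $\cF$ be the union of $\cH$ and the set of possible outputs. By Lemma~\ref{lem:vc}(b), $\cF$ has an $L_1$ cover of radius $r^{-2}$ with at most $e^p$ elements, where $p=CD\log r$. Bounding the maximum by the $\ell_p$ norm, the expected maximum of $|\ip{u}{h}|$ over the cover is at most $e(p/r)^{3/2}$. We can therefore fix the signs so that
\[
\sup_{h\in\cF}|\ip{u}{h}|\le\tau:=e(p/r)^{3/2}+r^{-2}.
\]
For fixed $D$ we have $r\tau\to0$ as $r\to\infty$.

\textbf{Step 2: The target.} A step function with values $s_1,\dots,s_r$ can be written as
\[
z\mapsto\frac{s_1+s_r}{2}+\sum_{l<r}\frac{s_{l+1}-s_l}{2}\,\sign(z-l/r).
\]
The absolute values of the coefficients sum to at most $r$. Hence $g=(a_1+a_2+a_3)/(3r)$ lies in $\conv(\cH)$, and $|g|\ge1/(3r)$. The formula for the majority of three signs gives $\sign g=(3rg-u)/2$. Thus
\[
\ip{u}{\sign g}\le-\tfrac12+\tfrac32r\tau.
\]

\textbf{Step 3: Steering.} Apply Lemma~\ref{lem:steer} with $\lambda=\varepsilon/4$, $w_0=(1-\lambda)u$ and $\eta=\tau$. We get $|w-u|\le2\lambda$ and $\|f-g\|_1\le(2\alpha+3\tau)/\lambda$. So $|f-g|\le1/(6r)$ outside a set of measure at most $6r(2\alpha+3\tau)/\lambda$. By \eqref{eq:amplify},
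\begin{align*}
\ip{w}{\phi_K\circ f}&\le\ip{u}{\sign g}+2\lambda+\|\phi_K\circ f-\sign g\|_1\\
&\le-\frac12+\frac32r\tau+\frac\varepsilon2+\frac{48r(2\alpha+3\tau)}{\varepsilon}+2e^{-K/(72r^2)}.
\end{align*}
Choose $r$ large, then $\alpha$ small and $K_1$ large, all depending only on $D$ and $\varepsilon$. The right side is then at most $-1/2+2\varepsilon$ for $K\ge K_1$, so $\Err_K\ge3/4-\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
The mean prediction of a proper rule lies in $\conv(\cH)$, which gives the upper bound.

For the second statement, apply Lemma~\ref{lem:steer} with $\lambda=\eta=\sqrt{2\alpha}$ and $w_0=(1-\lambda)v$. Then $|w-v|\le2\lambda$. Since $f\in\conv(\cH)$ and $g$ has excess risk at most $\alpha$ under $(\mu,v)$, we have $\ip{w_0}{f-g}\le2\alpha$. Hence $\|f-g\|_1\le4\alpha/\lambda+\lambda=3\lambda$.

Replacing $v$ by $w$ changes every error, including $\Err^*$, by at most $\lambda$. Replacing $\phi_K\circ g$ by $\phi_K\circ f$ changes the error by at most $3K\lambda/2$. So the excess risk of the vote under $w$ is at least that of $\phi_K\circ g$ under $v$, minus $(2+3K/2)\lambda\le3(K+1)\sqrt\alpha$. Taking the supremum over $\mu$, $v$ and $g$ gives the lower bound.
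\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:student}]
\textbf{Upper bound.} Condition on the teachers. Let $\tilde y$ be the noisy vote at a fresh example $(x,y)$. The student is an ERM on $m$ independent copies of $(x,\tilde y)$, and every teacher lies in $\cH$. By the triangle inequality and Lemma~\ref{lem:vc}(a),
\[
\E\,\Err(\hat h^S)\le\E\Big[\mathbf 1(\tilde y\ne y)+\frac1K\sum_{k=1}^K\mathbf 1(\hat h_k(x)\ne\tilde y)\Big]+C\sqrt{d/m}.
\]
Let $p$ be the fraction of teachers that err on $(x,y)$. The bracket equals $p$ if $\tilde y=y$, and $2-p$ otherwise. In the second case $K(1-2p)\le\sigma|Z|$, so $2-p\le3p+2\sigma|Z|/K$. Averaging over the teachers gives $\E p=\Err_1\le\Err^*+\alpha$, and the bound follows.

\textbf{Lower bound.} Let $\cX$ be the disjoint union of sets $U$ and $V$, with $|U|=2j+1$ and $|V|=j-1$. Let $\cH_0$ consist of the labelings that are positive on all of $V$ and on exactly $j$ points of $U$. Let $\cH$ be $\cH_0$ together with the constant $-1$.

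Take $\mu$ uniform and $v\equiv1$. Every member of $\cH_0$ is optimal, with error $(j+1)/(3j)$. Their average $g$ equals $-1/(2j+1)$ on $U$ and $1$ on $V$. Theorem~\ref{thm:proper} provides distributions with $w\to1$ and $f\to g$ at each of the $3j$ points.

As $K\to\infty$, the average of the teachers converges to $g$ in probability. Since $\sigma/K\to0$ and $g$ has no zeros, a released label differs from $\sign g(x)$ with probability tending to zero. As $m\to\infty$, the empirical error of each $h\in\cH$ on the released labels therefore converges in probability to $\mu(h\ne\sign g)$. This limit is $j/(3j)$ for $h\in\cH_0$ and $(j-1)/(3j)$ for the constant $-1$. So the student equals $-1$ with probability tending to one. Its error tends to one because $w\to1$.
\end{proof}

\section{Technical Lemmas}\label{app:tools}

We use Schauder's theorem in the following form: a continuous self-map of a nonempty closed convex subset of a Banach space has a fixed point if its image is relatively compact. The other results that we quote are as follows.

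\begin{lemma}[VC-classes]\label{lem:vc}
Let $\cF\subseteq\{\pm1\}^\cX$ have VC-dimension $D$.
\begin{enumerate}
\item[(a)] On any distribution, ERM over $\cF$ with $s$ independent examples has expected excess risk at most $C\sqrt{D/s}$ \citep{boucheron2005}.
\item[(b)] For every $\mu$ and every $\rho\in(0,1]$, some subset of $\cF$ with at most $(C/\rho)^D$ elements is an $L_1(\mu)$ cover of $\cF$ of radius $\rho$ \citep{haussler1995}.
\end{enumerate}
\end{lemma}

\begin{lemma}[Probability inequalities]\label{lem:prob}
\leavevmode
\begin{enumerate}
\item[(a)] The empirical distribution function of $t$ i.i.d.\ real variables is uniformly within $\gamma$ of the true one, except with probability at most $2e^{-2t\gamma^2}$ \citep{massart1990}.
\item[(b)] If $\Sigma$ is a sum of $r$ independent uniform signs, $Z$ is standard normal and $\psi$ is $L$-Lipschitz, then $|\E\psi(\Sigma/\sqrt r)-\E\psi(Z)|\le CL/\sqrt r$ \citep[Chapter~3]{chen2011}.
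\item[(c)] A polynomial $P$ of degree at most three in independent uniform signs satisfies $\|P\|_p\le(p-1)^{3/2}\|P\|_2$ for all $p\ge2$ \citep[Chapter~9]{odonnell2014}.
\end{enumerate}
\end{lemma}

\end{document}
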